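# A depth trichotomy for linear constraints in encrypted optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a solver that only adds and multiplies real numbers can satisfy constraints that depend on encrypted data, and how much multiplicative depth it needs. We consider bounded systems of linear inequalities with public coefficients and right-hand sides affine in the data, as in linear model predictive control. Every such system is of exactly one of three types. Either a polynomial in the data is feasible on all solvable instances, or the least degree that keeps the violation below $\delta$ is of order $\log(1/\delta)$, or it is of order $\delta^{-1/2}$. For a fixed system, the optimal depths are therefore $0$, $\log_2\log(1/\delta)$ and $\frac12\log_2(1/\delta)$, up to additive constants. Finitely many linear programs decide the type. For strictly convex quadratic costs with public Hessian, we also determine the depth needed to be both $\delta$-feasible and $\varepsilon$-close to the minimizer, up to an additive $O(\log\log(1/\varepsilon))$. The upper bound $O(\delta^{-1/2})$ holds for all compact constraint sets that are jointly convex in data and decision, independently of the numbers of decision variables and constraints. All results concern exact arithmetic and bound the depth, not the number of operations.

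## I. Introduction

Hard constraints are a main reason for using optimization in control. When the optimization is outsourced under homomorphic encryption, the server has additions and multiplications at its disposal and cannot branch on the data. Whatever algorithm it builds from these operations, the result is a polynomial in the encrypted inputs. The degree of this polynomial bounds the multiplicative depth from below, and the depth governs the parameters of the cryptosystem.

Schlor, Iannelli, Kim, Shim and Allgöwer [1] showed that this restriction is compatible with exact constraint satisfaction. Their polynomial gradient method minimizes a convex quadratic over an ellipsoid and never leaves it. The method needs a feasible starting point, which the center of the ellipsoid provides. They name convergence speed, encrypted constraint parameters and more general problem classes as open directions.

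In model predictive control (MPC), the feasible set moves with the encrypted state, and it may shrink to a point at the edge of the operating region. No center is at hand. This raises a question that precedes the choice of an algorithm: can any polynomial computation return a feasible point, and if not, what does it cost to come close? We answer it for linear constraints with encrypted right-hand sides.

### A. Related work

Early encrypted MPC schemes leave the nonpolynomial steps to the plant or to a second party [2], [3]. A recent variational formulation is given in [4]. Polynomial approximations of explicit MPC were designed in [5] and implemented under encryption in [6]. There, a linear program searches for a certified polynomial of a prescribed degree. A polynomial safety layer for ellipsoidal constraints appears in [7], and polynomial decision rules are used in robust optimization [8]. To our knowledge, none of these lines of work characterizes when a feasible polynomial exists or gives matching degree bounds when it does not.

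The closest structural results concern barycentric coordinates. It goes back to Wachspress [9] that such coordinates on a general polygon cannot be polynomial, because the lines through disjoint edges meet. Warren [10] constructed rational coordinates on all polytopes. Aubrun, Müller-Hermes and Plávala [11] showed that products of simplices are the only polytopes for which intersecting faces commutes with taking affine hulls. They deduced that only for these does their extendibility hierarchy always terminate. That result asks for one construction serving every problem over a given polytope. We decide each individual problem, which requires first-order information as well as values. Smooth solutions of parametric linear inequalities are studied, e.g., in [12].

Positive polynomial operators with second-order accuracy are known on the interval, the cube and the ball; see [13]–[15]. Our construction for arbitrary convex bodies uses a version of Dubiner's metric [16], [17]. Its schedule of accuracies is borrowed from phase estimation [18]. The step from an algebraic identity to a positive one in Section IV is modeled on the "basic lemma" of real algebra [19], and we carry it out by Goldschmidt's division iteration (cf. [20]).

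### B. Contribution

To a bounded system of linear constraints, we associate the polytope $\Theta$ of solvable data and a finite union $Z$ of affine subspaces, which can be computed by linear programming. Our main result, Theorem 2, gives the least degree and depth that keep the violation below $\delta$ on all of $\Theta$. The constants depend on the system.

| Type | Condition | Degree | Depth |
|---|---|---|---|
| I | $Z=\emptyset$ | bounded, also for $\delta=0$ | $O(1)$ |
| II | $Z\ne\emptyset$, $Z\cap\Theta=\emptyset$ | $\asymp\log(1/\delta)$ | $\log_2\log(1/\delta)+O(1)$ |
| III | $Z\cap\Theta\neq\emptyset$ | $\asymp\delta^{-1/2}$ | $\frac12\log_2(1/\delta)+O(1)$ |

In addition, we show that

- degree $O(p^3\sqrt{\kappa/\delta})$ suffices for every compact, jointly convex constraint set, where $p$ is the number of encrypted parameters and $\kappa$ measures the asymmetry of $\Theta$ (Theorem 1),
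- under linear constraints, approaching a Lipschitz minimizer to within $\varepsilon$ costs an additional degree $O(\varepsilon^{-1}\log(1/\varepsilon))$, which is optimal up to the logarithm for piecewise affine minimizers that are not affine (Theorem 3), and
- for almost all bounded linear systems, an exactly feasible polynomial exists only if an affine one does (Corollary 1).

As an example, input-constrained MPC with a terminal equality and a horizon longer than the system order is of type II for the double integrator, and of type III for longer integrator chains.

### C. Notation

We write $|\cdot|$ for the Euclidean norm, $\operatorname{aff}$ for the affine hull, with $\operatorname{aff}\emptyset=\emptyset$, and $\operatorname{ri}$ for the relative interior. Faces of a polytope are nonempty and include the polytope itself. A vertex of a $p$-dimensional polytope is *simple* if it lies on exactly $p$ edges, and a polytope is simple if all its vertices are. Positive constants $c,C$ may change from line to line. They may depend on the problem, but never on a degree or a tolerance. We write $a\asymp b$ for $cb\le a\le Cb$.

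We use the following classical facts.

- *Markov and Chebyshev* [21]. If $\psi$ has degree at most $d$ and $|\psi|\le1$ on $[0,1]$, then $|\psi'|\le2d^2$ on $[0,1]$, and $|\psi(t)|\le(2+4|t|)^d$ for all real $t$.
- *Hoffman and Farkas* [22]. Fix a finite system of linear inequalities. If it is consistent, the distance of any point to its solution set is at most $C$ times the largest violation. If it is inconsistent, every point violates some inequality by at least $c$.
- *Łojasiewicz* [23, Cor. 2.6.7]. Let $K$ be compact and semialgebraic, and let $g,q$ be polynomials such that $q$ vanishes at every zero of $g$ in $K$. Then $|q|^N\le C|g|$ on $K$ for some $N$ and $C$.

## II. Problem setup and main idea

This section fixes the computational model and outlines the argument.

### A. Problem setup

Given encrypted data $\theta\in\mathbb R^p$, the server is asked to solve

$$
\min_x\ f(\theta,x)\quad\text{s.t.}\quad x\in\mathcal C(\theta)=\{x\in\mathbb R^n\mid(\theta,x)\in P\}. \tag{1}
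$$

The set $P$ is public, compact and convex, and it contains the origin in its interior. The last condition can be arranged by eliminating implied equalities and translating. The solvable data form the convex body $\Theta=\{\theta\mid\mathcal C(\theta)\neq\emptyset\}$.

A *law* is a map $\sigma:\Theta\to\mathbb R^n$. It is *$\delta$-feasible* if

$$
(\theta,\sigma(\theta))\in(1+\delta)P\qquad\text{for all }\theta\in\Theta, \tag{2}
$$

and *feasible* if this holds with $\delta=0$. Condition (2) is also a statement about hard constraints. It holds if and only if the rescaled law $\sigma((1+\delta)\theta)/(1+\delta)$ satisfies the constraints exactly on $\Theta/(1+\delta)$. Hence $\delta$ measures either the violation or the part of the operating region that is given up.

A solver is a circuit of additions and multiplications with inputs $\theta_1,\dots,\theta_p$ and public real constants. Its *depth* is the largest number of products of two data-dependent values along a path. Depth $D$ yields degree at most $2^D$, and every polynomial of degree $d$ can be evaluated in depth $\lceil\log_2d\rceil$. We therefore define

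$$
d(\delta)=\min\{d\ge1\mid\text{some polynomial law of degree}\le d\text{ is }\delta\text{-feasible}\},
$$

with $\min\emptyset=\infty$. The optimal depth is exactly $\lceil\log_2d(\delta)\rceil$.

Except in Section V, $P$ is a polytope,

$$
P=\{s_i\ge0,\ i=1,\dots,m\},\qquad s_i(\theta,x)=1-a_i^\top\theta-b_i^\top x. \tag{3}
$$

It is convenient to add the trivial constraint $s_0=1$, with $a_0=0$ and $b_0=0$. The slacks of a law are $s_i[\sigma](\theta)=s_i(\theta,\sigma(\theta))$, so (2) reads $s_i[\sigma]\ge-\delta$ for all $i$.

### B. Main idea

Over a face $F$ of $\Theta$, some constraints are active for every feasible decision. At a point of $F$, the tangent map of a feasible polynomial must respect these constraints, which confines it to an affine space $\mathcal A_F$ of affine laws. A polynomial identity on $F$ persists on $\operatorname{aff}F$. So wherever the affine hulls of several faces meet, even far outside $\Theta$, their spaces $\mathcal A_F$ must have a common element. We collect in $Z$ the points where this fails.

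The main step is to show that there is no other obstruction. We construct feasible rational laws whose denominators have no common complex zero, and combine them into a law with denominator one. If $Z$ is nonempty but misses $\Theta$, a denominator remains. It has no zero on $\Theta$ and can be inverted at a geometric rate. If $Z$ meets $\Theta$, Markov's inequality limits the rate to $d^{-2}$, and a positive averaging operator attains this rate.

## III. The obstruction set

We first define $Z$ and then derive the lower bounds from it.

### A. Design of the obstruction set

For a face $F$ of $\Theta$, let $P_F=P\cap(F\times\mathbb R^n)$, which is a face of $P$. Define

$$
\begin{aligned}
I_F&=\{i\mid s_i=0\text{ on }P_F\},\\
\mathcal L_F&=\{\ell:\mathbb R^p\to\mathbb R^n\text{ affine}\mid s_i[\ell]\ge0\text{ on }\Theta\text{ for all }i\in I_F\},\\
\mathcal A_F&=\operatorname{aff}\mathcal L_F .
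\end{aligned}
$$

We call the constraints in $I_F$ *forced* over $F$. The inequalities defining $\mathcal L_F$ need only be checked at the vertices of $\Theta$, so $\mathcal L_F$ is a polyhedron in the coefficients of $\ell$. The *obstruction set* is

$$
Z=\Big\{z\in\mathbb R^p\ \Big|\ \bigcap_{F:\ z\in\operatorname{aff}F}\mathcal A_F=\emptyset\Big\}. \tag{4}
$$

It is the union of the subspaces $\bigcap_{F\in\mathcal J}\operatorname{aff}F$ over those families $\mathcal J$ of faces for which $\bigcap_{F\in\mathcal J}\mathcal A_F=\emptyset$. Thus finitely many linear programs determine it.

For each face, fix $(\theta_F,x_F)\in\operatorname{ri}P_F$. Then $\theta_F\in\operatorname{ri}F$, and $s_i(\theta_F,x_F)>0$ for $i\notin I_F$.

**Lemma 1.**

1. If $\ell\in\mathcal L_F$ and $\theta\in F$, then $s_i[\ell](\theta)=0$ for all $i\in I_F$, that is, $(\theta,\ell(\theta))\in\operatorname{aff}P_F$.
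2. If $F\subseteq G$, then $I_G\subseteq I_F$ and $\mathcal L_F\subseteq\mathcal L_G$. Moreover, $Z\cap\Theta=\emptyset$ if and only if $\mathcal L_v\neq\emptyset$ for every vertex $v$.
3. If $v$ is a simple vertex of $\Theta$, then $\mathcal L_v\ne\emptyset$.

*Proof.* The segment from $(\theta_F,x_F)$ to $(\theta,\ell(\theta))$ starts inside $P_F$. The forced slacks vanish on this initial piece, and hence on the whole segment. This gives Part 1.

The inclusions in Part 2 follow from $P_F\subseteq P_G$. A point $z\in\operatorname{ri}F$ lies in $\operatorname{aff}G$ exactly when $G\supseteq F$, so the intersection in (4) equals $\mathcal A_F$. Since every face contains a vertex, the equivalence follows.

For Part 3, let $\ell$ interpolate feasible decisions at $v$ and its $p$ neighbors. It is feasible on their convex hull, which is a neighborhood of $v$ in $\Theta$. For $i\in I_v$, the affine function $s_i[\ell]$ vanishes at $v$, so it is nonnegative on all of $\Theta$. ∎

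### B. Analysis of the obstruction set

Denote the tangent map of $\sigma$ at $z$ by $T_z\sigma:\theta\mapsto\sigma(z)+\sigma'(z)(\theta-z)$. The tangent maps of a nearly feasible polynomial nearly belong to $\mathcal L_F$.

**Lemma 2.** Let $\sigma$ be a $\delta$-feasible polynomial law of degree at most $d$, where $0<\delta\le d^{-2}$. For every face $F$, every $z\in F$ and every $i\in I_F$,

$$
s_i[T_z\sigma]\ge-Cd\sqrt\delta\quad\text{on }\Theta .
$$

*Proof.* Let $h$ be an affine function that is nonnegative on $\Theta$ and vanishes there exactly on $F$. The inequality $s_i(\theta,x)\le Ch(\theta)$ holds at the vertices of $P$ for large $C$, and hence on $P$. By (2), the graph of $\sigma$ is within $C\delta$ of $P$. Therefore

$$
-\delta\le s_i[\sigma](\theta)\le C(|\theta-z|+\delta)\quad\text{on }\Theta.
$$

Fix $w\in\Theta$ and write

$$
\varphi(t)=s_i[\sigma](z+t(w-z))=\varphi(0)+t\psi(t).
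$$

Then $|\varphi(0)|\le C\delta$, and $|\psi(t)|\le C(1+\delta/t)\le C$ for $1/(4d^2)\le t\le1$. Let $b=\max_{[0,1]}|\psi|$. Markov's inequality on the remaining interval gives $b\le C+b/2$. So $b\le C$ and $|\psi'|\le Cd^2$ on $[0,1]$.

At $t=\sqrt\delta/d$ we obtain

$$
-\delta\le\varphi(t)\le C\delta+t\psi(0)+Cd^2t^2,
$$

and hence $\psi(0)\ge-Cd\sqrt\delta$. Finally, $s_i[T_z\sigma](w)=\varphi(0)+\psi(0)$. ∎

**Proposition 1.** Let $0<\delta\le1/2$.

1. If $Z\cap\Theta\neq\emptyset$, then $d(\delta)\ge c\,\delta^{-1/2}$.
2. If $Z\ne\emptyset$, then $d(\delta)\ge c\log(1/\delta)$. In particular, $d(0)=\infty$.

*Proof.* Let $\sigma$ be $\delta$-feasible of degree at most $d$. We may assume $\delta\le d^{-2}$, since both bounds are immediate otherwise.

In Part 1, some $\mathcal L_v$ is empty. So $T_v\sigma$ violates one of its defining inequalities by at least $c$, and Lemma 2 gives $Cd\sqrt\delta\ge c$.

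For Part 2, we may now assume $Z\cap\Theta=\emptyset$, so that all $\mathcal L_F$ are nonempty. Fix $z\in Z$ and a face $F$ with $z\in\operatorname{aff}F$. Write $\mathcal A_F$ as the solution set of finitely many affine equations $e(\ell)=0$. By Lemma 2 and Hoffman's bound,

$$
|e(T_y\sigma)|\le Cd\sqrt\delta\qquad\text{for }y\in F.
$$

The function $y\mapsto e(T_y\sigma)$ is a polynomial of degree at most $d$. The line through $\theta_F$ and $z$ meets $F$ in a segment of positive length. Chebyshev's bound on this line gives $|e(T_z\sigma)|\le C^d\sqrt\delta$.

The equations collected from all such faces are inconsistent, because $z\in Z$. One of them is therefore violated by at least $c$, so $C^d\sqrt\delta\ge c$. ∎

## IV. Polynomial feasibility iteration

Throughout this section, we assume $Z\cap\Theta=\emptyset$. We construct feasible rational laws and then remove their denominators.

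### A. Feasible fractions

We represent a fraction $\sigma/t$ by the pair $\pi=(t,\sigma)\in\mathbb R[\theta]^{1+n}$, with slacks

$$
S_i(\pi)=t\,(1-a_i^\top\theta)-b_i^\top\sigma,\qquad i=0,\dots,m.
$$

These maps are $\mathbb R[\theta]$-linear, with $S_0(\pi)=t$ and $S_i(1,\sigma)=s_i[\sigma]$. Let $M_+$ be the set of pairs whose slacks are all nonnegative on $\Theta$, and let $M=M_+-M_+$.

Every polynomial is a difference of two polynomials that are nonnegative on $\Theta$. Hence $M$ is the $\mathbb R[\theta]$-module generated by $M_+$. By Hilbert's basis theorem, finitely many elements of $M_+$ generate it. Let $u=(t_u,\sigma_u)\in M_+$ be their sum, scaled so that $t_u\le1$ on $\Theta$. Then

$$
\pi\in M\iff\text{for some }C,\ \ |S_i(\pi)|\le C\,S_i(u)\text{ on }\Theta\text{ for all }i. \tag{5}
$$

The forward direction holds because polynomial coefficients are bounded on $\Theta$. For the converse, write $\pi=(\pi+Cu)-Cu$.

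Write $\Theta=\{h_j\ge0,\ j=1,\dots,\nu\}$, with one affine function per facet, scaled so that $h_j\le1$ on $\Theta$. Let $q_F$ be the product of those $h_j$ that do not vanish identically on $F$. If $G\supseteq F$, then $q_F>0$ on $\operatorname{ri}G$. On every other face, $q_F=0$.

The next lemma shows that $M$ contains a multiple of every local affine law.

**Lemma 3.** For every face $F$, the following hold.

1. $S_i(u)>0$ on $\operatorname{ri}F$ for all $i\notin I_F$.
2. For every $\ell\in\mathcal A_F$, there is a polynomial $g$, nonnegative on $\Theta$ and positive on $\operatorname{ri}F$, with $g\cdot(1,\ell)\in M$.

*Proof.* We use downward induction on the dimension and assume Part 1 for all faces $G\supsetneq F$. For $F=\Theta$, this assumes nothing. Fix $\ell\in\mathcal L_F$, which exists by Lemma 1.

*Step 1: a rational law on $F$.* By [10], there are rational functions $\lambda_v$ on $\operatorname{aff}F$, one for each vertex $v$ of $F$, which are positive and have no poles on $\operatorname{ri}F$, and which satisfy $\sum_v\lambda_v=1$ and $\sum_v\lambda_v(\theta)v=\theta$. Choose $\bar x_v\in\mathcal C(v)$, write $\theta_F=\sum_v\mu_vv$ as a convex combination, and set

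$$
\beta=\prod_v\lambda_v,\qquad\tau=\beta x_F+\sum_v(\lambda_v-\beta\mu_v)\bar x_v .
$$

For $\theta\in\operatorname{ri}F$, the point $(\theta,\tau(\theta))$ is a convex combination of points of $P_F$, with positive weight on $(\theta_F,x_F)$. So on $\operatorname{ri}F$ we have $s_i[\tau]>0$ for $i\notin I_F$ and $s_i[\tau]=0$ for $i\in I_F$. By Lemma 1, $b_i^\top(\tau-\ell)=0$ there for $i\in I_F$.

*Step 2: extension.* Write $\tau-\ell=k/D$ with polynomials on $\operatorname{aff}F$, where $D$ is a square without zeros in $\operatorname{ri}F$. Extend $k$ and $D$ to $\mathbb R^p$ by composing with an affine projection onto $\operatorname{aff}F$. Then $D\ge0$ everywhere, and $b_i^\top k\equiv0$ for $i\in I_F$. The pair $\pi=(D,D\ell+k)$ satisfies

$$
\begin{aligned}
S_i(\pi)&=D\,s_i[\ell]\ge0\ \text{ on }\Theta,&&i\in I_F,\\
S_i(\pi)&=D\,s_i[\tau]>0\ \text{ on }\operatorname{ri}F,&&i\notin I_F.
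\end{aligned}\tag{6}
$$

*Step 3: repair away from $F$.* For $i\notin I_F$, the compact set $K_i=\{\theta\in\Theta\mid S_i(\pi)\le0\}$ misses $\operatorname{ri}F$. A point of $K_i$ with $q_F\ne0$ therefore lies in $\operatorname{ri}G$ for some $G\supsetneq F$. Since $i\notin I_G$, the induction hypothesis gives $S_i(u)>0$ at this point.

By Łojasiewicz's inequality, $q_F^N\le CS_i(u)$ on $K_i$. As $q_F\le1$, one exponent $N$ serves all $i$. Thus $Cu+q_F^N\pi\in M_+$ for large $C$, and so $q_F^N\pi\in M$.

Now (5) gives $q_F^N|S_i(\pi)|\le CS_i(u)$ on $\Theta$. Together with the second line of (6), this proves Part 1. By the first line of (6), the polynomial

$$
g=q_F^N\,D\prod_{i\notin I_F}S_i(u)
$$

satisfies $g\,|s_i[\ell]|\le CS_i(u)$ for $i\in I_F$. The same holds for $i\notin I_F$, since then $S_i(u)$ is a factor of $g$. This proves Part 2 for $\ell\in\mathcal L_F$. For an affine combination of finitely many such laws, take the product of their multipliers. ∎

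A law that is common to several faces needs a multiplier that vanishes only on the remaining ones.

**Lemma 4.** Let $\mathcal J$ be a family of faces and let $\ell\in\bigcap_{F\in\mathcal J}\mathcal A_F$. If the polynomial $q$ vanishes on every face outside $\mathcal J$, then $q^N(1,\ell)\in M$ for some $N$.

*Proof.* Let $g$ be the sum over $F\in\mathcal J$ of the multipliers from Lemma 3. Then $g\cdot(1,\ell)\in M$, and every zero of $g$ in $\Theta$ lies on a face outside $\mathcal J$. Hence $|q|^N\le Cg$ on $\Theta$, and (5) applies. ∎

### B. Removing the denominator

Lemma 3 with $i=0$ shows that $c\le t_u\le1$ on $\Theta$. So $\sigma_u/t_u$ is a feasible rational law without poles on $\Theta$. Consider the polynomial iteration

$$
\sigma_{k+1}=\sigma_u+(1-t_u)\,\sigma_k. \tag{7}
$$

Each step forms a convex combination of $\sigma_k(\theta)$ and a feasible point, so $\mathcal C(\theta)$ is positively invariant. If $Z=\emptyset$, a suitable initialization also enters $\mathcal C(\theta)$ after a number of steps that does not depend on $\theta$.

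**Proposition 2.** Let $Z\cap\Theta=\emptyset$. For $0<\delta\le1/2$, there is a polynomial law $\sigma$ of degree at most $C\log(1/\delta)$ such that, on $\Theta$,

$$
|\sigma|\le C\qquad\text{and}\qquad s_i[\sigma]\ge\tfrac12S_i(u)-\delta\ \text{ for all }i. \tag{8}
$$

If $Z=\emptyset$, some polynomial law satisfies (8) with $\delta=0$.

*Proof.* We have $(1,\sigma_{k+1})=u+(1-t_u)(1,\sigma_k)$. For any fixed polynomial $\sigma_0$, the iterates are therefore uniformly bounded on $\Theta$, have degree $O(k)$, and satisfy

$$
s_i[\sigma_k]\ge S_i(u)-(1-c)^k\,|s_i[\sigma_0]|,\qquad k\ge1. \tag{9}
$$

The first claim follows with $\sigma_0=0$.

Now let $Z=\emptyset$, and consider the ideal $\mathfrak a=\{t\mid(t,\sigma)\in M\text{ for some }\sigma\}$. Fix $\zeta\in\mathbb C^p$, and let $\mathcal J$ be the family of faces whose complexified affine hull contains $\zeta$. The point $\operatorname{Re}\zeta$ lies in $\operatorname{aff}F$ for all $F\in\mathcal J$. Since it is not in $Z$, there is a law $\ell\in\bigcap_{F\in\mathcal J}\mathcal A_F$.

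For each face outside $\mathcal J$, choose a real affine function that vanishes on the face but not at $\zeta$. Let $q$ be their product. By Lemma 4, $q^N\in\mathfrak a$, while $q(\zeta)\ne0$.

Thus $\mathfrak a$ has no complex zero, and Hilbert's Nullstellensatz gives $1\in\mathfrak a$. Choose $\sigma_0$ with $(1,\sigma_0)\in M$. By (5), $|s_i[\sigma_0]|\le CS_i(u)$. Hence (9) yields $s_i[\sigma_k]\ge\frac12S_i(u)$ for all large $k$. ∎

## V. General convex constraints

In this section, $P$ is any compact convex set with the origin in its interior. For instance, it may be defined by any number of jointly convex quadratic constraints. All constants $c,C$ in this section are absolute. Let $\kappa\ge1$ satisfy $-\Theta\subseteq\kappa\Theta$. One can take $\kappa=1$ if $\Theta=-\Theta$, and $\kappa=p$ if the origin is the centroid of $\Theta$.

We average precomputed decisions with nonnegative polynomial weights. It is convenient to describe these weights as probabilities, although the resulting law is deterministic.

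**Lemma 5.** For every $k\ge1$, there are a finite set in $[0,1]$ and a random variable $\xi$ on this set whose probabilities are polynomials of degree at most $Ck$ in a parameter $t\in[0,1]$, together with a fixed affine function $\hat\xi$ of $\xi$, such that

$$
\mathbb E\,|\sqrt\xi-\sqrt t|^{10}\le k^{-10},\qquad\mathbb E\,\hat\xi=t,\qquad|\hat\xi-\xi|\le k^{-2}.
$$

*Proof.* See Appendix A. ∎

Let $\mathcal H$ be the compact set of affine functions that map $\Theta$ into $[0,1]$. To *measure $h\in\mathcal H$ at resolution $k$* means to draw $\xi$ with $t=h(\theta)$. Suppose we make finitely many measurements, each chosen according to the earlier outcomes. The probability of any record of outcomes is then a polynomial in $\theta$, and its degree is at most $C$ times the **sum** of the resolutions.

We use the metric

$$
\rho(y,z)=\max_{h\in\mathcal H}\big|\sqrt{h(y)}-\sqrt{h(z)}\big|\le1\qquad\text{on }\Theta.
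$$

**Lemma 6.** For $y\in\Theta$ and $r>0$, there are $g_1,\dots,g_p\in\mathcal H$ with independent gradients, called a *frame at $(y,r)$*, such that for all $h\in\mathcal H$ and $z,w\in\mathbb R^p$,

$$
\frac{|h(z)-h(w)|}{\sqrt{h(y)}+r}\le\sum_{i=1}^p\frac{|g_i(z)-g_i(w)|}{\sqrt{g_i(y)}+r}. \tag{10}
$$

If $z,w\in\Theta$ are within $\rho$-distance $r$ of $y$, and $|\sqrt{g_i(z)}-\sqrt{g_i(w)}|\le r/(20p)$ for all $i$, then $\rho(z,w)\le r/2$.

*Proof.* Among the vectors $\nabla h/(\sqrt{h(y)}+r)$ with $h\in\mathcal H$, choose $p$ with the largest absolute determinant. By Cramer's rule, every other one is a combination of these with coefficients in $[-1,1]$. This gives (10).

Under the additional hypotheses, the right-hand side of (10) is at most $r/10$. Let $\Delta=|\sqrt{h(z)}-\sqrt{h(w)}|$ and $\Sigma=\sqrt{h(z)}+\sqrt{h(w)}\ge\Delta$. Then $\Delta\Sigma\le\frac r{10}(\Sigma+2r)$. If $\Delta>r/2$, then $\Sigma+2r\le5\Sigma$, which gives the contradiction $\Delta\le r/2$. ∎

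**Theorem 1.** Let $P$ be compact and convex with the origin in its interior, and let $x^\star$ be any feasible law. For $0<\delta\le1$, there is a $\delta$-feasible polynomial law $\sigma$ of degree at most

$$
Cp^3\sqrt{\kappa/\delta}.
$$

If $x^\star$ is $L$-Lipschitz, then also $|\sigma-x^\star|\le C(1+L)\operatorname{diam}(P)\sqrt\delta$ on $\Theta$.

*Proof.* We construct an unbiased estimate of $\theta$ that leaves $\Theta$ by only $O(\delta)$ on average. Fix an integer $J\ge0$, and let $r_j=2^{-j}$ and $r=r_J$.

*Step 1: localization.* Start from $y_0=0$. At stage $j=0,\dots,J-1$, measure the functions of a frame at $(y_j,r_j)$ at resolution

$$
k_j=40p^2\,2^{(J+j)/2},
$$

with outcomes $\xi_1,\dots,\xi_p$. Let $y_{j+1}$ minimize $\max_i|\sqrt{g_i(y)}-\sqrt{\xi_i}|$ over the points $y\in\Theta$ with $\rho(y,y_j)\le r_j$.

Say that the stage *fails* if $|\sqrt{\xi_i}-\sqrt{g_i(\theta)}|>r_j/(40p)$ for some $i$. By the moment bound of Lemma 5, this has conditional probability at most

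$$
p\,\big(40p/(k_jr_j)\big)^{10}\le2^{-5(J-j)}.
$$

If no stage before $j$ fails, Lemma 6 gives $\rho(y_j,\theta)\le r_j$ by induction. If the first failure occurs at stage $j$, then $\rho(y_J,\theta)\le r_j+\sum_{l\ge j}r_l\le3r_j$. So $R=1+\rho(y_J,\theta)/r$ satisfies

$$
\mathbb ER^4\le2^4+\sum_{j<J}2^{-5(J-j)}\big(4\cdot2^{J-j}\big)^4\le C.
$$

For every $h\in\mathcal H$, the numbers $\sqrt{h(\theta)}+r$ and $\sqrt{h(y_J)}+r$ differ by a factor of at most $R$.

*Step 2: an unbiased estimate.* Measure a frame at $(y_J,r)$ at resolution $p/r$. Define $\hat y\in\mathbb R^p$ by the equations $g_i(\hat y)=\hat\xi_i$. Then $\mathbb E\hat y=\theta$, even conditionally on Step 1.

With $e_i=|\sqrt{\xi_i}-\sqrt{g_i(\theta)}|$, we have

$$
W:=\sum_i\frac{|\hat\xi_i-g_i(\theta)|}{\sqrt{g_i(y_J)}+r}\le\sum_i\Big(2Re_i+\frac{e_i^2}r+\frac r{p^2}\Big).
$$

Conditionally on Step 1, the $L^2$-norm of $W$ is at most $4Rr$. Hence $X=RW$ satisfies $\mathbb EX^2\le Cr^2$. By (10), every $h\in\mathcal H$ obeys

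$$
|h(\hat y)-h(\theta)|\le X\big(\sqrt{h(\theta)}+r\big). \tag{11}
$$

Completing the square gives $h(\hat y)\ge-X^2/4-Xr$.

*Step 3: averaging.* Let $\Gamma\ge1$ be the least number with $\hat y\in\Gamma\Theta$. If $\Gamma>1$, choose a linear function $\phi$ with $\phi\le1$ on $\Theta$ and $\phi(\hat y)=\Gamma$. Then $(1-\phi)/(1+\kappa)\in\mathcal H$, so $\Gamma-1\le2\kappa(X^2/4+Xr)$. Consequently $\mathbb E\Gamma\le1+C_1\kappa r^2$ with an absolute constant $C_1\ge1$.

Take the least $J$ with $C_1\kappa r^2\le\delta$, and define

$$
\sigma(\theta)=\mathbb E\big[\Gamma\,x^\star(\hat y/\Gamma)\big].
$$

The quantity in brackets depends only on the record of outcomes. So $\sigma$ is a polynomial of degree at most $Cp\,(p/r+\sum_jk_j)\le Cp^32^J$, which is the claimed bound. By convexity,

$$
(\theta,\sigma(\theta))=\mathbb E\big[\Gamma\cdot(\hat y/\Gamma,\ x^\star(\hat y/\Gamma))\big]\in(\mathbb E\Gamma)P\subseteq(1+\delta)P.
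$$

Finally, (11) gives $|\hat y-\theta|\le2X\operatorname{diam}\Theta$, and $|\hat y/\Gamma-\hat y|\le(\Gamma-1)\operatorname{diam}\Theta$. The accuracy claim follows from $\mathbb EX\le C\sqrt\delta$ and $\mathbb E(\Gamma-1)\le\delta$. ∎

## VI. Optimal multiplicative depth

We return to the linear constraints (3). The preceding bounds match, which gives the main result.

**Theorem 2.** Let $P$ be a polytope as in (3), and let $Z$ be given by (4). Exactly one of the following cases holds, where $0<\delta\le1/2$ and the constants depend on $P$.

- **Type I:** $Z=\emptyset$. A feasible polynomial law exists.
- **Type II:** $Z\ne\emptyset$ and $Z\cap\Theta=\emptyset$. No polynomial law is feasible, some rational law without poles on $\Theta$ is feasible, and $d(\delta)\asymp\log(1/\delta)$.
- **Type III:** $Z\cap\Theta\ne\emptyset$. No continuously differentiable law is feasible, and $d(\delta)\asymp\delta^{-1/2}$.

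*Proof.* The lower bounds are Proposition 1. The upper bounds are Proposition 2 for types I and II, and Theorem 1 for type III. The rational law is $\sigma_u/t_u$.

If a continuously differentiable law $\sigma$ is feasible, then for each vertex $v$ and each $i\in I_v$, the slack $s_i[\sigma]$ attains its minimum value $0$ at $v$. Hence $T_v\sigma\in\mathcal L_v$, and $Z\cap\Theta=\emptyset$ by Lemma 1. ∎

Next, we include the cost. Let $x^\star$ be a Lipschitz feasible law. The main example is the minimizer of (1) for

$$
f(\theta,x)=\tfrac12x^\top Qx+(q+H\theta)^\top x
$$

with public $Q\succ0$, $q$ and $H$. This minimizer is continuous and piecewise affine [24]. Let $d(\delta,\varepsilon)$ be defined like $d(\delta)$, with the additional requirement that $|\sigma-x^\star|\le\varepsilon$ on $\Theta$.

**Theorem 3.** Let $P$ be a polytope as in (3) and let $x^\star$ be a Lipschitz feasible law. For $0\le\delta\le1/2$ and $0<\varepsilon\le1/2$,

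$$
d(\delta,\varepsilon)\le C\big(d(\delta)+\varepsilon^{-1}\log(1/\varepsilon)\big).
$$

If $x^\star$ is piecewise affine but not affine, then $d(\delta,\varepsilon)\ge c\,(d(\delta)+\varepsilon^{-1})$. The constants depend on $P$ and $x^\star$.

*Proof.* See Appendix B. ∎

If the minimizer of the quadratic program is affine, it needs depth zero. Otherwise, as $\varepsilon\to0$, the optimal depth is

$$
\max\{\log_2d(\delta),\ \log_2(1/\varepsilon)\}+O(\log\log(1/\varepsilon)).
$$

In particular, the guarantee of [1], namely exact feasibility together with arbitrary accuracy, is attainable on all of $\Theta$ precisely for type I.

For constraints in general position, the criterion takes a simple form.

**Corollary 1.** Fix $p\ge2$, $n$ and $m$. For Lebesgue almost all coefficients $(a_i,b_i)$ for which $P$ is bounded,

1. the system is of type I if and only if an affine law is feasible, and
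2. it is of type III if and only if $\Theta$ is not simple.

*Proof.* See Appendix C. ∎

For $p=1$, interpolation between the endpoints of $\Theta$ always gives a feasible affine law.

### A. Encrypted implementation

All constructions use only public information and are carried out offline. The linear programs that determine $Z$ may be exponentially many. Online, the server evaluates a fixed polynomial, so it needs no stopping test.

For types I and II, let $e=1-t_u$. Then (7) gives

$$
\sigma_{2^j}=\sigma_u\prod_{l<j}\big(1+e^{2^l}\big)+e^{2^j}\sigma_0 .
$$

For a fixed system of type II, repeated squaring therefore reaches violation $\delta$ with only $O(\log\log(1/\delta))$ multiplications. For the laws of Theorems 1 and 3, we claim only the general bound of $\binom{d+p}{p}$ ciphertext products at degree $d$. It does not grow with $n$ or $m$ at a given degree, but it grows quickly with $p$.

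The lower bounds apply to every circuit in the model of Section II, whatever its size. They do not cover bitwise encodings, functional bootstrapping, interaction, or nonlinear preprocessing by the client.

## VII. Examples

Since $Z$ does not depend on the choice of origin, we state the examples in their natural coordinates.

### A. A law of degree two

Consider $|\theta_1+\theta_2|-1\le x\le1-|\theta_1-\theta_2|$, for which $\Theta=[-1,1]^2$. At the four corners, the constraints force $x=\theta_1\theta_2$, so no affine law is feasible. The law $x=\theta_1\theta_2$ has the four slacks $(1\pm\theta_1)(1\pm\theta_2)\ge0$. The system is of type I, and it lies in the exceptional set of Corollary 1.

### B. Two encrypted intervals

The example in [1] has one encrypted interval as its feasible set, and the midpoint is a feasible affine law. Now ask for a common point of two intersecting intervals,

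$$
\alpha_1\le x\le\beta_1,\qquad\alpha_2\le x\le\beta_2,\qquad\theta=(\alpha_1,\alpha_2,\beta_1,\beta_2)\in[-1,1]^4 .
$$

Over the face $F$ on which all four endpoints agree, all four constraints are forced. So any $\ell\in\mathcal L_F$ satisfies $\alpha_i\le\ell\le\beta_j$ on $\Theta$. Then $\ell-\alpha_1$ vanishes on the two facets $\alpha_1=\beta_1$ and $\alpha_1=\beta_2$, which gives $\ell=\alpha_1$. By symmetry, $\ell=\alpha_2$, a contradiction.

The system is therefore of type III. With two encrypted intervals in place of one, even a $\delta$-feasible starting point requires degree of order $\delta^{-1/2}$.

### C. MPC for a chain of integrators

Consider $\theta^+=A\theta+Bx$ with $|x|\le1$, where $A$ is the upper $p\times p$ Jordan block with eigenvalue one and $B$ is the last unit vector. Let $\Theta_N$ be the set of states that can be steered to the origin in $N$ steps. For a horizon $N>p$, the admissible first inputs are described by

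$$
P=\{(\theta,x)\mid|x|\le1,\ A\theta+Bx\in\Theta_{N-1}\},\qquad\Theta=\Theta_N.
$$

**Proposition 3.** For every $N>p$, this system is of type II if $p=2$, and of type III if $p\ge3$.

*Proof.* An input sequence steers $\theta$ to the origin if and only if $\theta=\sum_{k=0}^{N-1}x_kw_k$, where $w_k=-A^{-k-1}B$. As $\gamma$ ranges over $\mathbb R^p$, the function $\chi(k)=\gamma^\top w_k$ ranges over all polynomials in $k$ of degree less than $p$. In particular, any $p$ of the $w_k$ are independent. On the face of $\Theta$ that maximizes $\gamma^\top\theta$, we have $x_k=\operatorname{sign}\chi(k)$ whenever $\chi(k)\ne0$, and the other inputs are free.

Let $p=2$. The choice $\chi(k)=1-k$ gives an edge parallel to $w_1$ on which $x_0=1$. The choice $\chi(k)=k-2$ gives an edge parallel to $w_2$ on which $x_0=-1$. The two lines meet at a point $z$. By Lemma 1, the laws in the two spaces $\mathcal A_F$ take the values $1$ and $-1$ at $z$, so $z\in Z$. Polygons are simple, so $Z\cap\Theta=\emptyset$.

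Let $p\ge3$. For $j=0,\dots,N-1$, the choice $\chi(k)=(k-j)^2$ gives an edge $E_j$ parallel to $w_j$ at the vertex $v=\sum_kw_k$. Over each of these edges, the first input is unique. By Lemma 1, any $\ell\in\mathcal L_v$ must reproduce it. The first input equals $1$ on $E_1,\dots,E_{N-1}$, whose directions span $\mathbb R^p$, so $\ell\equiv1$. On $E_0$, however, it runs through $[-1,1]$. Hence $\mathcal L_v=\emptyset$. ∎

## VIII. Summary and Outlook

For bounded linear constraints with encrypted right-hand sides, we characterized when additions and multiplications can produce an exactly feasible decision. When they cannot, the least violation at degree $d$ decays either exponentially or like $d^{-2}$, and no other rate occurs. This fixes the multiplicative depth of feasibility up to an additive constant. For strictly convex quadratic programs with public Hessian, it fixes the depth of optimization up to a doubly logarithmic term. The rate $d^{-2}$ remains attainable for all compact, jointly convex constraints.

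Several questions are open. We have no effective bound on the degree in type I, and we do not know whether the logarithm in Theorem 3 is needed. The factor $p^3$ in Theorem 1 was not optimized. Encrypted constraint matrices, such as the shape matrix of the ellipsoid in [1], generally destroy joint convexity and are not covered. The propagation of encryption noise through the proposed laws also remains to be analyzed.

## Appendix

### A. Proof of Lemma 5

Write $t=\sin^2(\varphi/2)$. For an integer $l\ge2$, the Jackson kernel

$$
K(\psi)=\Big(\frac{\sin(l\psi/2)}{\sin(\psi/2)}\Big)^{12}
$$

is an even trigonometric polynomial of degree $6l-6$. Draw $\psi$ from the $6l$ angles $2\pi j/(6l)$ with probability proportional to $K(\psi-\varphi)$, and set $\xi=\sin^2(\psi/2)$.

Averaging over this grid integrates trigonometric polynomials of degree less than $6l$ exactly. So the normalizing constant does not depend on $\varphi$. The probability of each value of $\xi$ is an even trigonometric polynomial in $\varphi$, and hence a polynomial in $t$ of degree less than $6l$.

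We have $|\sqrt\xi-\sqrt t|\le|\sin((\psi-\varphi)/2)|$. Exactness of the grid gives

$$
\mathbb E\sin^{10}\frac{\psi-\varphi}2=\frac{\int_{-\pi}^{\pi}\sin^{12}(l\psi/2)\sin^{-2}(\psi/2)\,d\psi}{\int_{-\pi}^\pi K(\psi)\,d\psi}\le\frac{2\pi l}{c\,l^{11}}=Cl^{-10}.
$$

Since $K$ is even, $\mathbb E\cos\psi=\beta\cos\varphi$, where $\beta=1-2\,\mathbb E\sin^2((\psi-\varphi)/2)$. This number does not depend on $\varphi$ and lies in $[1-Cl^{-2},1]$. Hence $\hat\xi=\frac12+(\xi-\frac12)/\beta$ has mean $t$. All claims follow with $l=\lceil C'k\rceil$ for a large absolute constant $C'$. ∎

### B. Proof of Theorem 3

For the lower bound, note first that $d(\delta,\varepsilon)\ge d(\delta)$. On a suitable segment, some component of $x^\star$ is an affine function plus a nonzero multiple of $|t|$. By Bernstein's theorem [21], polynomials of degree $d$ approximate $|t|$ on $[-1,1]$ with error at least $c/d$. So $d(\delta,\varepsilon)\ge c/\varepsilon$.

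For the upper bound, we may assume $d(\delta)<\infty$. For type III, apply Theorem 1 with tolerance $\min\{\delta,c\varepsilon^2\}$ and use Proposition 1. It remains to treat $Z\cap\Theta=\emptyset$. Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$.

*Step 1: local affine laws.* We claim that for every $y\in\Theta$, there are a face $F=F(y)$ and a law $\ell_y\in\mathcal L_F$ with coefficients bounded by $C$, such that all $\theta\in\Theta$ with $|\theta-y|\le\eta$ satisfy

$$
\ell_y(\theta)\in\mathcal C(\theta),\qquad|\ell_y(\theta)-x^\star(\theta)|\le C\eta,\qquad h_j(\theta)\ge\eta\ \text{ for each factor }h_j\text{ of }q_F. \tag{12}
$$

By Lemma 1, if $\ell\in\mathcal L_F$ and $(z,x)\in P_F$, then $b_i^\top(x-\ell(z))=0$ for $i\in I_F$. Adding a multiple of the constant vector $x-\ell(z)$ to $\ell$ therefore keeps it in $\mathcal L_F$. So for each face we can fix $\ell_F\in\mathcal L_F$ with $\ell_F(\theta_F)=x_F$. Then there is $c_0>0$ with the following property: if $|\theta'-\theta_F|\le c_0$ and $h_j(\theta')\ge0$ for the facets containing $F$, then $(\theta',\ell_F(\theta'))\in P$.

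Let $\Lambda$ be a large constant. One of the $\nu+1$ intervals $(\Lambda^k\eta,\Lambda^{k+1}\eta]$, $k=0,\dots,\nu$, contains none of the values $h_j(y)$. Call it $(\gamma,\Lambda\gamma]$. For small $\eta$, compactness shows that the facets with $h_j(y)\le\gamma$ have a common point. Let $F$ be their intersection, with $F=\Theta$ if there are none.

Hoffman's bound gives $y'\in F$ with $|y-y'|\le C_0\gamma$, where $C_0$ does not depend on $\Lambda$. Each factor $h_j$ of $q_F$ has $h_j(y)>\Lambda\gamma$. For large $\Lambda$, it follows that $h_j(\theta)\ge\eta$ and $h_j(y')\ge\alpha:=\Lambda\gamma/2$. For small $\eta$, we have $\alpha\le1/2$. Put

$$
y''=\frac{y'-\alpha\theta_F}{1-\alpha},\qquad\theta'=\theta_F+\frac{\theta-y'}\alpha,\qquad\ell_y(\theta)=(1-\alpha)x^\star(y'')+\alpha\ell_F(\theta').
$$

Since $h_j(\theta_F)\le1$, we have $y''\in F$. Also, $\theta=(1-\alpha)y''+\alpha\theta'$. Thus

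$$
\ell_y=\ell_F+(1-\alpha)\big(x^\star(y'')-\ell_F(y'')\big),
$$

which lies in $\mathcal L_F$ and has bounded coefficients.

For large $\Lambda$, we have $|\theta'-\theta_F|\le2(C_0+1)/\Lambda\le c_0$. For the facets containing $F$, we have $h_j(\theta')=h_j(\theta)/\alpha\ge0$. So $(\theta,\ell_y(\theta))$ is a convex combination of two points of $P$, and it lies within $C\alpha\le C\eta$ of $(y'',x^\star(y''))$. As $x^\star$ is Lipschitz, (12) follows.

*Step 2: cutoffs.* Apply Lemma 4 with $\mathcal J=\{G\mid G\supseteq F\}$ and $q=q_F$ to the elements of an affine basis of $\mathcal A_F$. Since the $\ell_y$ have bounded coefficients, we obtain $N$ and $C$, independent of $y$ and $\eta$, such that

$$
q_{F(y)}^N\,|s_i[\ell_y]|\le C\,S_i(u)\quad\text{on }\Theta. \tag{13}
$$

With $k=\lceil\eta^{-1}\log(1/\eta)\rceil$, define

$$
\psi_F=\prod_j\big(1-(1-h_j)^k\big)^N,
$$

where $h_j$ runs over the factors of $q_F$. On $\Theta$, we have $0\le\psi_F\le\min\{1,k^{\nu N}q_F^N\}$. Wherever all these factors are at least $\eta$, we have $\psi_F\ge1-C\eta$.

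*Step 3: a partition of unity.* Let $K=2\nu N+2$. Rescale each coordinate of $\theta$ to a function in $\mathcal H$ and measure it $O(\log(1/\eta))$ times at resolution $C/\eta$. Take the medians, undo the scaling, and project the resulting point onto $\Theta$. By Lemma 5 and Hoeffding's inequality, the result $y$ satisfies $|y-\theta|\le\eta$ except with probability $\eta^K$.

The probabilities $\phi_y(\theta)$ of the finitely many results are polynomials of degree $O(k)$. On $\Theta$, they are nonnegative, sum to one, and satisfy $\sum_{|y-\theta|>\eta}\phi_y(\theta)\le\eta^K$.

*Step 4: gluing.* Define the pair

$$
\pi=(t,\tilde\sigma)=\sum_y\phi_y\,\psi_{F(y)}\cdot(1,\ell_y),
$$

which has degree $O(k)$. By (12), we have $1-C\eta\le t\le1$ and $|\tilde\sigma-x^\star|\le C\eta$ on $\Theta$. The terms with $|y-\theta|\le\eta$ have nonnegative slacks at $\theta$. Bounding the others by (13), and using $k\le\eta^{-2}$, we get

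$$
S_i(\pi)\ge-C\eta^Kk^{\nu N}S_i(u)\ge-\tfrac\eta2S_i(u)
$$

for small $\eta$.

Let $\sigma$ satisfy (8). By Propositions 1 and 2, it can be chosen with degree at most $Cd(\delta)$. Set

$$
\omega=1-(1-\eta)t,\qquad\hat\sigma=(1-\eta)\tilde\sigma+\omega\sigma .
$$

Then $\eta\le\omega\le\min\{1,C\eta\}$ and $(1,\hat\sigma)=(1-\eta)\pi+\omega\cdot(1,\sigma)$. Therefore

$$
s_i[\hat\sigma]\ge-\tfrac\eta2S_i(u)+\omega\big(\tfrac12S_i(u)-\delta\big)\ge-\delta .
$$

Moreover, $|\hat\sigma-x^\star|\le C\eta\le\varepsilon$, and $\hat\sigma$ has degree at most $C(k+d(\delta))$. ∎

### C. Proof of Corollary 1

For almost all coefficients, $P$ is simple and any $n$ of the vectors $b_1,\dots,b_m$ are independent. Each set $I$ of $n+1$ indices then carries a relation $\sum_{i\in I}\mu_i^Ib_i=0$, unique up to scale, with no zero coefficient. The vectors $\mu^I$ of two different sets are independent. Since $p\ge2$, the vectors $\sum_i\mu_i^Ia_i$ are pairwise independent for almost all $a_i$.

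By Farkas' lemma, every facet $F$ of $\Theta$ is defined by an inequality $\sum_i\mu_is_i\ge0$, where $\mu$ spans an extreme ray of the cone $\{\mu\ge0\mid\sum_i\mu_ib_i=0\}$. Such a $\mu$ is a multiple of some $\mu^I$. This has two consequences. No two facets are parallel. Also, $I\subseteq I_F$, so over each facet the feasible decision is unique and affine in $\theta$.

For Part 1, let $\sigma$ be a feasible polynomial law of degree $d\ge2$. It agrees with an affine map on each facet hyperplane. Hence its homogeneous part of degree $d$ is divisible by the linear part of each $h_j$. These linear forms are pairwise nonproportional, so it is divisible by their product. Subtracting a suitable multiple of $\prod_jh_j$ lowers the degree of $\sigma$ without changing it on the facet hyperplanes. Repeating this gives an affine map that agrees with $\sigma$ on $\partial\Theta$. By convexity, this map is feasible on $\Theta$. The converse follows from Theorem 2.

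For Part 2, a simple $\Theta$ excludes type III by Lemma 1. Conversely, suppose that $\ell\in\mathcal L_v$ for a vertex $v$. Since decisions over $\partial\Theta$ are unique, each edge $E$ of $\Theta$ at $v$ lifts to an edge $P_E$ of $P$ at the vertex $P_v$. By Lemma 1, all these edges lie in the graph of $\ell$, which has dimension $p$. Their directions are independent because $P$ is simple. So there are at most $p$ of them, and $v$ is simple. ∎
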